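\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Four Bits on Average: The Optimal Use of Low-Precision Matrix-Vector Products for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much precision a matrix-free solver for linear programming (LP) needs. Suppose that the solver may use $N$ matrix-vector products with relative errors $u_1\le\dots\le u_N$, in any order. We show that the best KKT error a deterministic algorithm can guarantee on normalized instances is $1/N+\sum_i u_i/i^2$, up to absolute constants. The same formula gives the threshold for linear convergence. In particular, the $O(\kappa\log(1/\epsilon))$ complexity of restarted primal-dual hybrid gradient can be attained with $O(\log(1/\epsilon))$ accurate residual evaluations and all other products accurate to four bits on average, however large the condition number $\kappa$ is. With the same residual evaluations and a single low precision, every deterministic algorithm needs $\log_2\kappa-O(1)$ bits.
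\end{abstract}

\section{Introduction}
Linear programming (LP) has recently moved to graphics processing units (GPUs). The solver cuPDLP.jl of Lu and Yang~\cite{cupdlp} showed that restarted primal-dual hybrid gradient (PDHG)~\cite{cp,restart,pdlp} on a GPU can compete with commercial simplex and barrier codes. The method touches the constraint matrix only through matrix-vector products. Lu and Yang proved that $O(\kappa\log(1/\epsilon))$ products give an $\epsilon$-solution, where $\kappa$ measures the sharpness of the KKT error.

That analysis assumes exact products, and the hardware comparison in~\cite{cupdlp} is made in double precision. GPUs, however, are designed for deep learning, and most of their arithmetic capacity lies in formats with 16 bits or fewer. The standard way to use such formats is iterative refinement, which computes residuals accurately and corrections with a relative error $u$. Its classical guarantee requires $u\kappa\lesssim1$. This excludes short formats on exactly the instances where first-order methods need many iterations. We are thus led to ask:
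\begin{center}
\textit{How much precision does it take to solve LP with matrix-vector products?}
\end{center}
We answer this question for every mixture of precisions at once. Let $N(u)$ be the number of available products whose relative error is at most $u$. Our results are as follows.
\begin{itemize}
\item The smallest KKT error that a deterministic algorithm can guarantee is, up to absolute constants,
\[
\int_0^1\frac{du}{1+N(u)}
\]
(Theorem~\ref{thm:sub}). The lower bound holds even if the algorithm chooses the precision of each product adaptively.
\item On instances with condition number $\kappa$, and with one exact residual for each bit, $\ell$ bits of the solution can be guaranteed through the KKT error if and only if $\kappa\int_0^1\frac{\ell\,du}{\ell+N(u)}\lesssim1$ (Theorem~\ref{thm:lin}).
\item Consequently, the average precision need not grow with $\kappa$. The complexity $O(\kappa\log(1/\epsilon))$ is attained with products that are accurate to four bits on average, apart from the residuals at restarts. If sums are accumulated exactly, then $O(\kappa\log(1/\epsilon)+\log^3(1/\epsilon))$ products between matrices and vectors with one-bit significands suffice (Corollary~\ref{cor:bits}).
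\end{itemize}

The upper bounds come from a new multi-precision primal-dual method. Each precision level measures the mean error made by the level below it and feeds that error back through a proximal term. The costs of the levels add up, so no constant factor is lost per level. The lower bounds come from an adversary that keeps changing the part of the matrix already explored, by amounts too small to contradict its earlier answers. The gains of the adversary also add up over the levels.

The results are worst-case complexity bounds in the normwise error model of Section~\ref{sec:budget}, in which vector operations are exact. We have not optimized the constants, and we report no experiments.

\subsection{Related literature}
{\bf Mixed precision.} Iterative refinement is analyzed in~\cite{moler,carson} for linear systems and in~\cite{gsw,gs} for LP; see~\cite{survey} for a survey and~\cite{lindquist} for recent work on restarted splitting methods. Periodic accurate recomputation of the residual~\cite{reliable} is used in mixed-precision GPU solvers~\cite{clark}, and nested Krylov methods with several precisions appear in~\cite{suzuki}. The splitting of an accurate product into many short ones, which we use in Corollary~\ref{cor:bits}, follows Ozaki et al.~\cite{ozaki}.

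{\bf Inexact iterative methods.} Our error model is that of inexact Krylov methods~\cite{simoncini,eshof}, where the accuracy of the products is relaxed as the residual decreases. Error accumulation in first-order methods is studied in~\cite{dgn,rasch}, and accuracy schedules for a given method are optimized in~\cite{vandessel}. We optimize over all methods. We are not aware of an earlier minimax characterization for a general mixture of precisions, even for linear systems.

{\bf Sliding.} Sliding methods~\cite{lanouyang,kovalev} query the summands of an operator at different frequencies. Applied to a fixed rounded matrix and its remainder, they give the two-precision case of our upper bound. Borodich and Kovalev~\cite{borodich} treat several summands by a recursion that loses a constant factor for each. These works are the closest to our algorithm. Here the errors may change arbitrarily from one product to the next, and the constants do not depend on the number of levels. Our correction step is that of Tseng~\cite{tseng} and Solodov and Svaiter~\cite{hpe}, applied at every level.

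{\bf Lower bounds.} Lower bounds with exact products are known for linear equations~\cite{nemirovsky}, saddle-point problems~\cite{ouyangxu}, sharp LP~\cite{restart}, and packing and covering LP~\cite{dk}. We start from the chain and the resisting oracle of~\cite{nemirovsky}. Woodworth and Srebro~\cite{ws} let the instance depend on which summands an algorithm queries, and our adversary similarly reacts to the chosen precisions. Its building blocks are a special case of unitary colligations~\cite{brodskii}.

\section{LP with inexact matrix-vector products}
In this section, we describe the instances (Section~\ref{sec:lp}) and the model of computation (Section~\ref{sec:budget}). Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $[\cdot]^+$ is the positive part.

\subsection{LP and KKT error}\label{sec:lp}
Consider LP in standard form,
\begin{equation}\label{eq:lp}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0\ ,
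\end{equation}
with $A\in\R^{m\times n}$. Write $z=(x,y)$, $\Z=\R^n_+\times\R^m$, and
\[
F(z)=Mz+\begin{pmatrix}c\\-b\end{pmatrix},\qquad M=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.
\]
The set $\Z^*$ of optimal primal-dual pairs consists of the points $z^*\in\Z$ with $\ip{F(z^*)}{z-z^*}\ge0$ for all $z\in\Z$. As in~\cite[Appendix A]{cupdlp}, we measure progress by
\[
\KKT(z)=\big\|\big(Ax-b,\ [-x]^+,\ [A^\top y-c]^+,\ [c^\top x-b^\top y]^+\big)\big\|\ .
\]
An instance is \emph{normalized} if $\|A\|\le1$ and $\dist(0,\Z^*)\le1$. Any solvable instance can be scaled to this form. A normalized instance is \emph{$\kappa$-sharp}, for $\kappa\ge1$, if
\[
\dist(z,\Z^*)\le\kappa\,\KKT(z)\quad\text{for all }z\ .
\]
Thus $1/\kappa$ is the sharpness constant $\alpha$ of~\cite{cupdlp}. With $N$ exact products, PDHG reaches KKT error $O(1/N)$ on normalized instances, and restarted PDHG needs $O(\kappa\log(1/\epsilon))$ products on $\kappa$-sharp ones.

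\subsection{Precision budgets}\label{sec:budget}
A \emph{product of accuracy $u\in[0,1]$} takes a vector $v$ and returns a vector within distance $u\|v\|$ of $Av$, or of $A^\top v$, as requested. The error is otherwise arbitrary. A product has \emph{$k$ bits} if its accuracy is $2^{-k}$, and it is \emph{exact} if $u=0$. Two products of accuracy $u$ give a vector $\mathrm{Mult}_u(v)$ with
\[
\|\mathrm{Mult}_u(v)-Mv\|\le u\|v\|\ .
\]

A \emph{budget} is a list $0\le u_1\le\dots\le u_N\le1$. An algorithm with this budget knows $b$ and $c$, and learns about $A$ only through products. It may use each entry of the list once, in an order that it chooses adaptively. Its other computations are exact and unrestricted. Its guarantee must hold in every dimension and for all admissible errors.

Let $N(u)=\#\{i\le N:u_i\le u\}$. For an integer $\ell\ge1$, define
\begin{equation}\label{eq:psi}
\Psi_\ell=\int_0^1\frac{\ell\,du}{\ell+N(u)}\ ,\qquad\text{so that}\qquad
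\Psi_1=\frac1{N+1}+\sum_{i=1}^N\frac{u_i}{i(i+1)}\ .
\end{equation}
We set $u_i=1$ for $i>N$. Such products are free, because the zero vector is a valid answer.

\section{A multi-precision primal-dual method}
This section presents the algorithm. Section~\ref{sec:design} describes one epoch, Section~\ref{sec:restart} adds restarts, and Section~\ref{sec:ops} discusses the cost of the basic operations.

\subsection{Design of an epoch}\label{sec:design}
An epoch has levels $j=0,\dots,J$ with accuracies $1=\delta_{-1}\ge\delta_0\ge\dots\ge\delta_J>0$. Level $j$ acts once in every $2^j$ iterations and uses products of accuracy $\delta_j$. It keeps an \emph{anchor} $a_j\in\R^{n+m}$, which attracts the iterates with weight
\[
\gamma_j=5\delta_{j-1}\ .
\]
The anchors are global variables and persist between the recursive calls of Algorithm~\ref{alg:epoch}.

\begin{algorithm}[ht]
\caption{$\mathrm{Epoch}(z^0,g^0)$}\label{alg:epoch}
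\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\SetKwProg{Fn}{Function}{}{end}
\Input{A point $z^0$, an estimate $g^0$ of $F(z^0)$, accuracies $\delta_0,\dots,\delta_J$.}
$a_j\leftarrow z^0$ for $j=0,\dots,J$\;
$(\bar z,\hat g)\leftarrow\mathrm{Sweep}(J,z^0,g^0)$\;
\Output{$\bar z$.}
\BlankLine
\Fn{$\mathrm{Sweep}(j,a,g)$}{
$g_j\leftarrow g+\mathrm{Mult}_{\delta_j}(a_j-a)$\;
\eIf{$j=0$}{
$\bar z\leftarrow\mathrm{proj}_{\Z}\Big(\big(\sum_{i=0}^J\gamma_ia_i-g_0\big)\big/\sum_{i=0}^J\gamma_i\Big)$, \ $\bar g\leftarrow g_0$\;
}{
$(z_1,\hat g_1)\leftarrow\mathrm{Sweep}(j-1,a_j,g_j)$\;
$(z_2,\hat g_2)\leftarrow\mathrm{Sweep}(j-1,a_j,g_j)$\;
$\bar z\leftarrow(z_1+z_2)/2$, \ $\bar g\leftarrow(\hat g_1+\hat g_2)/2$\;
}
$\hat g\leftarrow g_j+\mathrm{Mult}_{\delta_j}(\bar z-a_j)$\;
$a_j\leftarrow\bar z-(\hat g-\bar g)/\gamma_j$\;
return $(\bar z,\hat g)$\;
}
\end{algorithm}

Two features control the errors. First, the matrix is applied only to differences of nearby points, so the error of a product is proportional to a local displacement. Second, since $F$ is affine, $\bar g$ and $\hat g$ both estimate $F(\bar z)$ when $j\ge1$. Their difference reveals the mean error of the level below. The anchor update stores this error, and the attraction to the anchor cancels it in later iterations.

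With exact products and $\delta_0,\dots,\delta_J\to0$, the epoch becomes Tseng's forward-backward-forward method~\cite{tseng} with averaging. In general, its quality is governed by
\begin{equation}\label{eq:theta}
\theta=\sum_{j=0}^J2^{j-J}\delta_{j-1}\ .
\end{equation}

\subsection{Restarts}\label{sec:restart}
The restarted method begins at $z^0=0$ and sets
\begin{equation}\label{eq:restart}
z^{r+1}=\mathrm{Epoch}(z^r,g^r),\qquad r=0,\dots,\ell-1\ .
\end{equation}
Here $g^r$ is $F(z^r)$ computed with two \emph{residual products} of accuracy $2^{-r}\delta_J/90$ or better. These are the two products that an evaluation of $\KKT(z^r)$ requires. None is needed for $r=0$.

\subsection{Vector and matrix operations}\label{sec:ops}
A call of Sweep makes four products. It needs $O(1)$ vector operations if the partial sums $\sum_{i>j}\gamma_ia_i$ are passed down the recursion. The method stores $O(J+1)$ vectors and solves no linear system.

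To relate accuracy to number formats, suppose that the matrix $|A|$ of absolute values has norm at most one. This holds after the Pock--Chambolle scaling~\cite{pc} used in cuPDLP.jl. Round the entries of $A$ and $v$ toward zero with relative error at most $2^{-k-1}$, and accumulate the sums exactly. The error is then at most $2^{-k}|A||v|$ entrywise, so the product has $k$ bits.

Call a product \emph{elementary} if it is accumulated exactly and every entry of its matrix and its vector is zero or a signed power of two. Removing the leading binary digit of a number at least halves its magnitude. Keeping $k+1$ nonzero digits of each entry therefore shows that a $k$-bit product is a sum of $(k+1)^2$ elementary products.

\section{Theoretical guarantees}
In this section, we state the main results, first for all normalized instances and then for sharp ones. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

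\begin{thm}\label{thm:sub}
There are absolute constants $c_1,C_1>0$ such that the following hold for every budget.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:epoch}, with suitable accuracies, stays within the budget and returns $z$ with $\KKT(z)\le C_1\Psi_1$ on every normalized instance.
\item[(ii)] For every deterministic algorithm with this budget, there are a normalized instance of dimension $O(N+1)$ and admissible errors for which the output satisfies $\KKT(z)\ge c_1\Psi_1$.
\end{enumerate}
\end{thm}

\begin{rem}
Identify the accuracies of 8-, 16-, 32- and 64-bit products with the unit roundoffs $2^{-4}$, $2^{-11}$, $2^{-24}$ and $2^{-53}$. If the numbers of such products are $N_8,\dots,N_{64}$, then
\[
\Psi_1\le\frac1{N_8}+\frac{2^{-4}}{N_{16}}+\frac{2^{-11}}{N_{32}}+\frac{2^{-24}}{N_{64}}+2^{-53}\ .
\]
The rate of double precision is thus kept, up to a constant, when about one product in $2^4$ uses 16 bits, one in $2^{11}$ uses 32 bits, and one in $2^{24}$ uses 64 bits.
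\end{rem}

\begin{rem}
Scaling a classical hard instance by $u$ gives a lower bound of order $u/(1+N(u))$ for each $u$. These bounds do not imply Theorem~\ref{thm:sub}(ii). For the budget $u_i=i/N$, each of them is at most $1/N$, while the true minimax error has order $(\log N)/N$.
\end{rem}

The next theorem concerns linear convergence. Its target $\KKT(z)\le2^{-\ell}/\kappa$ certifies that $\dist(z,\Z^*)\le2^{-\ell}$.

\begin{thm}\label{thm:lin}
There are absolute constants $c_2,C_2>0$ with the following property. Fix a budget, $\kappa\ge1$ and an integer $\ell\ge1$, and allow $2\ell$ exact products in addition to the budget.
\begin{enumerate}
\item[(i)] If $\kappa\Psi_\ell\le c_2$, then the restarted method~\eqref{eq:restart}, with suitable accuracies, returns $z$ with $\KKT(z)\le2^{-\ell}/\kappa$ on every $\kappa$-sharp instance.
\item[(ii)] If $\kappa\Psi_\ell\ge C_2$, then no deterministic algorithm has this guarantee.
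\end{enumerate}
\end{thm}

\begin{rem}
For every $u$, we have $\Psi_\ell\ge u\ell/(\ell+N(u))$. Any successful algorithm therefore needs
\[
N(u)\ge(u\kappa/C_2-1)\,\ell\ .
\]
The case $u=1$ is the familiar bound $\Omega(\kappa\ell)$ on the number of products. If all entries of the budget equal $u$, then $\Psi_\ell\ge u$ however long the list is. Hence the condition $u\kappa\lesssim1$ of iterative refinement is necessary for every deterministic method with a single low precision and $2\ell$ exact products.
\end{rem}

A mixture of precisions removes this condition.

\begin{cor}\label{cor:bits}
Let $\epsilon\in(0,1/2]$ and $\ell=\lceil\log_2(1/\epsilon)\rceil$. On $\kappa$-sharp instances, the restarted method finds $z$ with $\dist(z,\Z^*)\le\epsilon$ and $\KKT(z)\le\epsilon/\kappa$ at the following cost.
\begin{enumerate}
\item[(i)] It uses $O(\kappa\ell)$ products with at most four bits on average, and at most $2\ell$ residual products with $O(\ell+\log\kappa)$ bits. The total number of bits over all products is $O(\kappa\ell+\ell^2)$.
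\item[(ii)] If $\||A|\|\le1$, it can be run with $O(\kappa\ell+\ell^3)$ elementary products and no others.
\end{enumerate}
\end{cor}

\section{Conclusion}
In this paper, we show that the single quantity~\eqref{eq:psi} describes what matrix-vector products of mixed precision can achieve for LP. The complexity of restarted PDHG can be kept with a bounded average precision, provided that a small and explicitly known fraction of the products is more accurate. It remains open whether randomization improves on~\eqref{eq:psi}, and whether the vector operations can be shortened in the same way. An implementation with tuned constants is needed to see how much of the gain can be realized on GPUs.

\appendix
\section{Proofs of the upper bounds}\label{app:upper}
We first prove an inequality that passes from each level to the next with unchanged constants. Fix $z\in\Z$ and define
\[
V_j=\sum_{i=0}^j2^{i-1}\gamma_i\|a_i-z\|^2\ .
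\]

\begin{lem}\label{lem:sweep}
Consider a call $\mathrm{Sweep}(j,a,g)$ that returns $(\bar z,\hat g)$. Let $a_i$ and $V_j$ denote values at the start of the call, let $a_i^+$ and $V_j^+$ denote values at its end, and put $p=\|\bar z-a_j\|$. Then $\bar z\in\Z$, and
\begin{enumerate}
\item[(i)] $\|\hat g-g-M(\bar z-a)\|\le\delta_j\,(2p+\|\bar z-a\|)$;
\item[(ii)] $\displaystyle\Big\langle\hat g+\sum_{i>j}\gamma_i(\bar z-a_i),\ \bar z-z\Big\rangle\le2^{-j}(V_j-V_j^+)-\frac{\gamma_j}4p^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The point $\bar z$ is an average of projections onto $\Z$, so it lies in $\Z$.

(i) The two multiplications of the call have errors at most $\delta_j\|a_j-a\|\le\delta_j(p+\|\bar z-a\|)$ and $\delta_jp$.

(ii) Denote the left-hand side by $Y$, and let $X=\ip{\bar g+\sum_{i\ge j}\gamma_i(\bar z-a_i)}{\bar z-z}$. The anchor update gives $\bar g+\gamma_j(\bar z-a_j)=\hat g+\gamma_j(a_j^+-a_j)$. Thus
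\begin{equation}\label{eq:XY}
\begin{aligned}
Y&=X-\gamma_j\ip{a_j^+-a_j}{\bar z-z}\\
&=X+\frac{\gamma_j}2\big(\|a_j-z\|^2-\|a_j^+-z\|^2\big)-\frac{\gamma_j}2p^2+\frac{\|\hat g-\bar g\|^2}{2\gamma_j}\ ,
\end{aligned}
\end{equation}
where the second equality expands the inner product into four squares and uses $\bar z-a_j^+=(\hat g-\bar g)/\gamma_j$.

We use induction on $j$. For $j=0$, optimality of the projection gives $X\le0$. Moreover, $\|\hat g-\bar g\|\le(1+\delta_0)p\le2p$ and $\gamma_0=5$, so~\eqref{eq:XY} implies (ii).

Let $j\ge1$, and write $\delta=\delta_{j-1}$ and $\gamma=\gamma_j=5\delta$. Let $p_1,p_2$ be the values of $p$ in the two recursive calls, and set
\[
P^2=\frac{p_1^2+p_2^2}2,\qquad h=\frac{z_1-z_2}2,\qquad
\varepsilon_k=\hat g_k-g_j-M(z_k-a_j),\qquad\varepsilon_\pm=\frac{\varepsilon_1\pm\varepsilon_2}2\ .
\]
By (i), $\|\varepsilon_k\|^2\le5\delta^2(p_k^2+\|z_k-a_j\|^2)$. Averaging over $k=1,2$ gives
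\begin{equation}\label{eq:eps}
\|\varepsilon_+\|^2+\|\varepsilon_-\|^2\le5\delta^2\big(P^2+p^2+\|h\|^2\big)\ .
\end{equation}
The anchors $a_i$ with $i\ge j$ do not change during the recursive calls. Averaging (ii) over these calls, and using $\gamma_{j-1}\ge\gamma$, yields
\[
X+\ip{Mh+\varepsilon_-}{h}+\sum_{i\ge j}\gamma_i\|h\|^2\le2^{-j}(V_{j-1}-V_{j-1}^+)-\frac\gamma4P^2\ .
\]
Since $\ip{Mh}{h}=0$, Young's inequality gives
\[
X\le2^{-j}(V_{j-1}-V_{j-1}^+)-\frac\gamma4P^2-\frac\gamma2\|h\|^2+\frac{\|\varepsilon_-\|^2}{2\gamma}\ .
\]
Next, $\bar g=g_j+M(\bar z-a_j)+\varepsilon_+$ and $\delta_j\le\delta$, so $\|\hat g-\bar g\|^2\le2\delta^2p^2+2\|\varepsilon_+\|^2$. Substituting these bounds and~\eqref{eq:eps} into~\eqref{eq:XY}, we obtain
\[
Y\le2^{-j}(V_j-V_j^+)-\frac\gamma4P^2-\frac\gamma2\|h\|^2-\frac\gamma2p^2+\frac{6\delta^2}\gamma\big(P^2+p^2+\|h\|^2\big)\ .
\]
This proves (ii), because $6\delta^2/\gamma=6\gamma/25\le\gamma/4$.
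\end{proof}

\begin{prop}\label{prop:epoch}
Suppose that $\theta\le36\delta_{J-1}$. Let $D>0$ satisfy $\dist(z^0,\Z^*)\le D$ and $\|g^0-F(z^0)\|\le\delta_JD$. Then the output of Algorithm~\ref{alg:epoch} satisfies
\[
\|\bar z-z^0\|\le45D\qquad\text{and}\qquad\KKT(\bar z)\le21\,\theta D\,(1+\|z^0\|+D)\ .
\]
\end{prop}

\begin{proof}
Write $p=\|\bar z-z^0\|$ and $\delta=\delta_{J-1}$, so that $\delta_J\le\delta\le\theta$. In the top call $a_J=z^0$, hence $\|\hat g-F(\bar z)\|\le\delta(p+D)$. Initially $2^{-J}V_J=\frac52\theta\|z^0-z\|^2$. For $z\in\Z$ with $\|z-z^0\|\le2D$, Lemma~\ref{lem:sweep}(ii) therefore gives
\begin{equation}\label{eq:gap}
\begin{aligned}
\ip{F(\bar z)}{\bar z-z}&\le10\theta D^2-\tfrac54\delta p^2+\delta(p+D)(p+2D)\\
&=10\theta D^2+\delta\big(-\tfrac14p^2+3pD+2D^2\big)\le21\theta D^2\ .
\end{aligned}
\end{equation}
Choose $z^*\in\Z^*$ with $\|z^*-z^0\|\le D$. As $M$ is skew-symmetric, $\ip{F(\bar z)}{\bar z-z^*}=\ip{F(z^*)}{\bar z-z^*}\ge0$. We apply~\eqref{eq:gap} at three points.

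At $z=z^*$, the second line and $\theta\le36\delta$ give $p^2-12pD\le1448D^2$. Hence $p\le45D$.

Let $v=([A^\top\bar y-c]^+,\,b-A\bar x)\in\Z$, so that $\ip{F(\bar z)}{v}=-\|v\|^2$. If $v\ne0$, take $z=z^*+Dv/\|v\|$. The left-hand side of~\eqref{eq:gap} is at least $D\|v\|$, so $\|v\|\le21\theta D$.

Finally, take $z=(1-t)z^*$ with $t=D/(\|z^0\|+D)$. The left-hand side is at least $t\ip{F(\bar z)}{\bar z}=t(c^\top\bar x-b^\top\bar y)$. Hence $c^\top\bar x-b^\top\bar y\le21\theta D(\|z^0\|+D)$. Since $\bar x\ge0$, the last two bounds give the claim.
\end{proof}

\begin{prop}\label{prop:restart}
Suppose that $\theta\le36\delta_{J-1}$ and $\kappa\theta\le1/4000$. On a $\kappa$-sharp instance, the iterates~\eqref{eq:restart} satisfy $\KKT(z^r)\le2^{-r}/\kappa$ for all $r\ge1$.
\end{prop}

\begin{proof}
We show by induction that also $\dist(z^r,\Z^*)\le2^{-r}$ and $\|z^r\|\le90(1-2^{-r})$. Both hold for $r=0$. If they hold for $r$, then $\|g^r-F(z^r)\|\le2^{-r}\delta_J$, and Proposition~\ref{prop:epoch} applies with $D=2^{-r}$. It gives $\|z^{r+1}\|\le90(1-2^{-r-1})$ and
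\[
\KKT(z^{r+1})\le21\cdot92\cdot2^{-r}\theta\le2^{-r-1}/\kappa\ .
\]
Sharpness then yields $\dist(z^{r+1},\Z^*)\le2^{-r-1}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sub}(i) and~\ref{thm:lin}(i)]
Let $J\ge0$ be the least integer with $16\ell2^J>N$, and set
\[
\delta_j=\max\{u_{8\ell2^{J-j}},\ \Psi_\ell\},\qquad j=-1,\dots,J\ .
\]
This sequence is nonincreasing and $\delta_{-1}=1$. In $\ell$ epochs, level $j$ makes $4\ell2^{J-j}$ products, so the levels $j,\dots,J$ together make fewer than $8\ell2^{J-j}$. Assigning the most accurate entries of the budget to the highest levels thus meets every requirement.

Note that $u_k=\int_0^1\mathbf 1[N(u)<k]\,du$ for every $k\ge1$. It follows that
\[
\begin{aligned}
\theta&\le2\Psi_\ell+\int_0^1\sum_{i\ge0}2^{-i}\,\mathbf 1\big[N(u)<16\ell2^i\big]\,du\\
&\le2\Psi_\ell+\int_0^12\min\Big\{1,\frac{16\ell}{N(u)}\Big\}\,du\le36\Psi_\ell\le36\delta_{J-1}\ ,
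\end{aligned}
\]
where the third inequality uses $\min\{1,16\ell/N(u)\}\le17\ell/(\ell+N(u))$. Theorem~\ref{thm:sub}(i) follows from Proposition~\ref{prop:epoch} with $\ell=1$, $z^0=0$ and $D=1$. Theorem~\ref{thm:lin}(i) follows from Proposition~\ref{prop:restart} with $c_2=1/144000$, using the additional exact products for the residuals.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Take $J=\lceil\log_2(16000\kappa)\rceil$ and $\delta_j=\max\{4^{-j-1},2^{-J}\}$. Then
\[
\theta\le\sum_{j=0}^J2^{j-J}(4^{-j}+2^{-J})\le4\cdot2^{-J}\ ,
\]
so Proposition~\ref{prop:restart} applies. In each epoch, level $j$ makes $4\cdot2^{J-j}$ products with at most $2(j+1)$ bits. There are $O(\kappa)$ such products, and their average number of bits is at most $\sum_{j\ge0}2^{-j-1}\cdot2(j+1)=4$. A residual product needs at most $J+\ell+7$ bits. This proves (i). By Section~\ref{sec:ops}, the number of elementary products is at most
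\[
4\ell\sum_{j=0}^J2^{J-j}(2j+3)^2+2\ell(J+\ell+8)^2=O(\kappa\ell+\ell^3)\ ,
\]
which proves (ii).
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
The classical hard instance is $(I-U)\xi=e$, where $U$ shifts along a chain and each product reveals one more site. An algorithm that has not reached the last site has normalized residual at least $1/\|\xi\|^2$. Our adversary perturbs stretches of the chain so that $\|\xi\|^2$ becomes smaller. We first construct the perturbation, then schedule it, and finally pass to LP.

\subsection{Channels}
\begin{defn}
A \emph{channel} on a Euclidean space consists of a linear map $U$, unit vectors $e$ (the input) and $f$ (the output), and a vector $\psi$, such that $Q=U+ef^\top$ is orthogonal and
\[
Qf=e,\qquad Q\psi=\psi,\qquad\ip e\psi=1\ .
\]
Its \emph{delay} is $\tau=\|\psi\|^2\ge1$. The channel is \emph{regular} if $I-U$ is invertible and $\|(I-U)^{-1}\|\le2\tau$.
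\end{defn}

The definition implies $\|U\|\le1$ and
\begin{equation}\label{eq:channel}
Uf=0,\quad U^\top e=0,\quad\ip f\psi=1,\quad(I-U)\psi=e,\quad(I-U)^\top\psi=f\ .
\end{equation}
A \emph{site} is the regular channel on a line with $U=0$ and $e=f=\psi$. Its delay is one.

The \emph{series connection} of channels $1,\dots,K$ on mutually orthogonal spaces is given by
\[
U=\bigoplus_kU_k+\sum_{k<K}e_{k+1}f_k^\top,\qquad e=e_1,\qquad f=f_K,\qquad\psi=\sum_k\psi_k\ .
\]
Each $U_k$ maps $f_k^\perp$ isometrically onto $e_k^\perp$, so this is a channel. Its delay is $\tau=\sum_k\tau_k$. Suppose that the parts are regular, and let $R_k=(I-U_k)^{-1}$. Forward substitution and~\eqref{eq:channel} show that $(I-U)\varphi=w$ has the unique solution
\begin{equation}\label{eq:forward}
\varphi_k=R_kw_k+\psi_k\sum_{l<k}\ip{\psi_l}{w_l}\ .
\end{equation}
The second term defines an operator of Frobenius norm at most $\tau/\sqrt2$. Therefore
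\begin{equation}\label{eq:resolvent}
\|(I-U)^{-1}\|\le2\max_k\tau_k+\tau/\sqrt2\ .
\end{equation}

The next lemma reduces the delay by a constant fraction with a perturbation of size only $O(1/\tau)$.

\begin{lem}\label{lem:speed}
Let $(U,e,f,\psi)$ be a series connection of regular channels, with total delay $\tau$ and $\max_k\tau_k\le\tau/100$. For every $\vartheta\in[0,1/4]$, there is a regular channel $(U',e,f,\psi')$ on the same space with
\[
\|U'-U\|\le\vartheta/\tau\qquad\text{and}\qquad\|\psi'\|^2\le(1-\vartheta/8)\,\tau\ .
\]
\end{lem}

\begin{proof}
Split the indices $2,\dots,K$ into two consecutive groups with delays $\alpha\tau$ and $\beta\tau$, where $\alpha,\beta\in[0.49,0.51]$. Note that $0.99\le\alpha+\beta\le1$. Set $\zeta_1=0$, $\zeta_k=-\beta$ on the first group, and $\zeta_k=\alpha$ on the second. Define
\[
w=\sum_k\zeta_k\psi_k,\qquad\varphi=(I-U)^{-1}w\ .
\]
Then $\ip\psi w=\ip ew=0$ and $\|w\|^2=\alpha\beta(\alpha+\beta)\tau\le\tau/4$. By~\eqref{eq:channel}, $\ip f\varphi=\ip\psi w=0$ and $\ip e\varphi=\ip ew=0$. In particular, $(I-Q)\varphi=w$. By~\eqref{eq:resolvent}, $\|(I-U)^{-1}\|\le\tau$, so $\|\varphi\|\le\tau^{3/2}/2$.

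Put $s_k=\sum_{l<k}\zeta_l\tau_l$. Consider the piecewise linear function that starts at zero and has slope $\zeta_k$ on consecutive intervals of length $\tau_k$. Its graph encloses a triangle of depth $\alpha\beta\tau$ and width $(\alpha+\beta)\tau$, so its integral is
\[
\sum_k\tau_k\big(s_k+\tfrac12\zeta_k\tau_k\big)=-\tfrac12\alpha\beta(\alpha+\beta)\tau^2\le-0.118\,\tau^2\ .
\]
With~\eqref{eq:forward} and $\|R_k\|\le2\tau_k$, this gives
\[
\ip\varphi\psi=\sum_k\big(\tau_ks_k+\zeta_k\ip{\psi_k}{R_k\psi_k}\big)\le-0.118\,\tau^2+0.51\cdot2.5\sum_k\tau_k^2\le-\tau^2/10\ .
\]
Let $\psi'=\psi+(\vartheta/\tau)\varphi$ and $\tau'=\|\psi'\|^2$. Then
\[
0.76\,\tau\le(1-\vartheta/2)^2\tau\le\tau'\le(1-\vartheta/5+\vartheta^2/4)\,\tau\le(1-\vartheta/8)\,\tau\ .
\]

The vectors $Q\psi'=\psi'-(\vartheta/\tau)w$ and $\psi'$ have equal norms, and both have inner product one with $e$. Their components in $e^\perp$ have squared norm $\tau'-1\ge0.75\tau$, since $\tau\ge100$. Hence a plane rotation $O$ that fixes $e$ maps $Q\psi'$ to $\psi'$, and
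\[
\|O-I\|=\frac{(\vartheta/\tau)\|w\|}{\sqrt{\tau'-1}}\le\frac\vartheta\tau\ .
\]
Set $U'=OU$. Then $U'+ef^\top=OQ$ is orthogonal, maps $f$ to $e$, and fixes $\psi'$. Thus $(U',e,f,\psi')$ is a channel with $\|U'-U\|\le\vartheta/\tau$. It is regular because $\|(I-U')^{-1}\|\le\tau/(1-\vartheta)\le2\tau'$.
\end{proof}

\subsection{The adversary}
A channel on a subspace of $\R^d$ is extended by setting $U=0$ on the orthogonal complement. Let $C_0=208000$.

\begin{prop}\label{prop:adversary}
Fix a budget and an integer $\ell\ge1$. There are $\lambda\in(0,1/4]$, $\Pi>0$, $d=O(N+\ell)$ and a unit vector $e\in\R^d$, with
\[
\Pi/\lambda\le C_0\,\ell/\Psi_\ell\ ,
\]
such that the following holds. Let a deterministic procedure request products $\lambda Uv$ and $\lambda U^\top v$, using the budget and $2\ell$ additional exact products, and then output $\hat\xi\in\R^d$. The requests can be answered, and a channel $(U,e,f,\psi)$ chosen afterwards, so that
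\begin{enumerate}
\item[(i)] every request of accuracy $u$ was answered with error at most $u\|v\|/2$;
\item[(ii)] the channel is a series connection of regular channels with $\sum_k\tau_k\le\Pi$ and $\max_k\tau_k\le\Pi/\ell$;
\item[(iii)] $\ip f{\hat\xi}=0$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Levels.} Let $\nu(u)=N(u)+4\ell$. Let $L\ge0$ be the least integer with $4\ell\cdot200^{L+1}\ge\nu(1)$, and put $\nu_j=4\ell\cdot200^{L+1-j}$ for $j=0,\dots,L$. Let $t_j$ be the length of the interval $\{u\in[0,1]:\nu(u)\le\nu_j\}$, and set $t_{L+1}=0$. Then $1=t_0\ge\dots\ge t_{L+1}$, and at most $\nu_j-2$ requests have accuracy $u<t_j$. Define
\[
\sigma_j=t_j-t_{j+1},\qquad\Delta_j=\sigma_j/\nu_j,\qquad S_j=\Delta_0+\dots+\Delta_j,\qquad S_{-1}=0\ .
\]
On $(t_{j+1},t_j)$ we have $\nu(u)\ge\nu_j/200$. Hence
\begin{equation}\label{eq:SL}
\Psi_\ell\le4\ell\int_0^1\frac{du}{\nu(u)}\le800\,\ell\,S_L\ .
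\end{equation}
Let $j_0$ be the largest index with $\Delta_{j_0}>0$ and $\Delta_{j_0}\ge S_{j_0-1}/64$. It exists, because the first index with $\Delta_j>0$ qualifies. Set
\[
\lambda=\frac{\nu_{j_0}S_{j_0}}{260},\qquad\Pi_j=\frac{260\lambda}{S_j}\quad(j\ge j_0),\qquad\vartheta_j=\frac{16\Delta_j}{S_{j-1}}\quad(j>j_0)\ .
\]
Since $S_{j_0}\le65\Delta_{j_0}$, we have $\lambda\le\sigma_{j_0}/4$. Moreover, $\Pi_{j_0}=\nu_{j_0}$, $\vartheta_j\le1/4$, and $\Pi_j=\Pi_{j-1}/(1+\vartheta_j/16)$. Take $\Pi=\Pi_L$ and $d=2\nu_{j_0}$. The bound on $\Pi/\lambda$ follows from~\eqref{eq:SL}. All these numbers depend only on the budget and on $\ell$.

{\bf Sites and barriers.} The channel will use orthonormal site vectors $o_1=e,o_2,\dots,o_{\nu_{j_0}}$. Call a request \emph{counted} if its accuracy satisfies $u<t_{j_0}$. When the $i$-th counted request arrives, choose $o_{i+1}$ orthogonal to the previous sites and to the vectors of the first $i$ counted requests. For every $j\ge j_0$ with $u<t_j$, place a \emph{$j$-barrier} between sites $i$ and $i+1$. A $j$-barrier is also a $j'$-barrier for $j_0\le j'\le j$.

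When the procedure stops, choose the remaining sites orthogonal to the previous sites, to all counted requests, and to $\hat\xi$. The dimension $d$ leaves room for these choices. The last site is among those chosen at the end, and it will be $f$. This gives (iii).

{\bf Merging.} We define a list of regular channels for each $j=j_0,\dots,L$, with the following properties.
\begin{enumerate}
\item[(a)] The channels occupy consecutive intervals of sites. Each has its first site as input and its last site as output, and none crosses a $j$-barrier.
\item[(b)] The total delay is at most $\Pi_j$, and each delay is at most $\Pi_j/\nu_j$.
\item[(c)] The channels to the left of a $j$-barrier are determined by the requests up to the one that placed it.
\end{enumerate}
List $j_0$ consists of the single sites. Let $U^{(j)}$ be the map of the series connection of list $j$.

For $j>j_0$, put $\omega=\Pi_{j-1}/(2\nu_j)$. By (b), every channel in list $j-1$ has delay at most $\omega/100$. Scan that list from left to right, collecting channels into a group. As soon as the delay of the group reaches $\omega$, replace the group by the channel that Lemma~\ref{lem:speed} gives for $\vartheta=\vartheta_j$, and start a new group. At a $j$-barrier, and at the end of the list, leave the unfinished group unchanged and start a new one. The result is list $j$. Properties (a) and (c) follow by induction.

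Every delay in the new list is at most $1.01\omega\le\Pi_j/\nu_j$. There are at most $\nu_j$ unfinished groups, so their total delay is at most $\Pi_{j-1}/2$. The new total delay is therefore at most
\[
\Big(1-\frac{\vartheta_j}8\Big)\Pi_{j-1}+\frac{\vartheta_j}8\cdot\frac{\Pi_{j-1}}2=\Big(1-\frac{\vartheta_j}{16}\Big)\Pi_{j-1}\le\Pi_j\ .
\]
This proves (b). The groups lie in orthogonal subspaces and keep their inputs and outputs, so
\begin{equation}\label{eq:change}
\lambda\|U^{(j)}-U^{(j-1)}\|\le\frac{\lambda\vartheta_j}\omega=\frac{32}{260}\,\sigma_j\le\frac{\sigma_j}2\ .
\end{equation}
We take $U=U^{(L)}$. As $\nu_L\ge\ell$, property (b) gives (ii).

{\bf Answers.} A request that is not counted is answered by zero. Its error is at most $\lambda\|v\|\le t_{j_0}\|v\|/4\le u\|v\|/2$.

For the $i$-th counted request, let $j$ be the largest index with $u<t_j$, and answer with $U^{(j)}$ in place of $U$. This answer can be computed when the request arrives. Indeed, there is a $j$-barrier after site $i$, so by (c) the series connection $W$ of the channels of list $j$ on sites $1,\dots,i$ is already known. The vector $v$ is orthogonal to all later sites, and therefore
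\[
U^{(j)}v=Wv+\ip{o_i}v\,o_{i+1},\qquad(U^{(j)})^\top v=W^\top v\ .
\]
By~\eqref{eq:change}, the error is at most $\frac12\sum_{j'>j}\sigma_{j'}\|v\|=\frac12t_{j+1}\|v\|\le\frac12u\|v\|$. This proves (i).
\end{proof}

\subsection{Hard instances}
For $\mu\in[0,1/5]$ and a multiple $b$ of $e$, both fixed in advance, consider~\eqref{eq:lp} with
\[
B=\mu I+\lambda(I-U),\qquad A=\begin{pmatrix}B&-B\end{pmatrix},\qquad c=0\ .
\]
Then $\|A\|\le\sqrt2(\mu+2\lambda)\le1$. If $B\xi^*=b$ and $\|\xi^*\|\le1$, then $x=([\xi^*]^+,[-\xi^*]^+)$ and $y=0$ are optimal, so the instance is normalized.

A product with $A$ or $A^\top$ reduces to one product with $\lambda U$ or $\lambda U^\top$, and the reduction enlarges the relative error by at most $\sqrt2$. Given an LP algorithm with output $z=((x',x''),y)$, apply Proposition~\ref{prop:adversary} with $\hat\xi=x'-x''$. All errors are admissible, and
\[
\KKT(z)\ge\|b-B\hat\xi\|\ .
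\]

\begin{proof}[Proof of Theorem~\ref{thm:sub}(ii)]
Take $\ell=1$, $\mu=0$ and $b=\lambda e/\sqrt\Pi$. By~\eqref{eq:channel}, $\xi^*=\psi/\sqrt\Pi$ solves $B\xi^*=b$, and $\|\xi^*\|\le1$. Furthermore,
\[
\ip\psi{b-B\hat\xi}=\lambda/\sqrt\Pi-\lambda\ip f{\hat\xi}=\lambda/\sqrt\Pi\ .
\]
Since $\|\psi\|\le\sqrt\Pi$, we conclude that $\KKT(z)\ge\lambda/\Pi\ge\Psi_1/C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(ii)]
Let $C_2=8C_0$. Take $\mu=4/\kappa$, which is below $1/5$ because $\kappa\ge\kappa\Psi_\ell\ge C_2$. Put $s=\mu/\lambda$ and $b=\lambda\sqrt{2s}\,e$. Let $G=((1+s)I-U)^{-1}$, so that $B=\lambda G^{-1}$.

The vector $\chi=Ge$ satisfies $(1+s)\chi=U\chi+e$, and $U\chi$ is orthogonal to $e$. Hence $(1+s)^2\|\chi\|^2\le\|\chi\|^2+1$, which gives $2s\|Ge\|^2\le1$. In the same way, $2s\|G^\top f\|^2\le1$. Thus $\xi^*=\sqrt{2s}\,Ge$ has norm at most one, and the instance is normalized.

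We next check sharpness. Note that $\|B^{-1}\|\le1/\mu$. Let $(x,y)$ be any point, with KKT error $\eta$. Then $\|B^\top y\|=\|[A^\top y]^+\|\le\eta$, so $\|y\|\le\eta/\mu$. Also $\|x-[x]^+\|\le\eta$, and $\rho=B^{-1}(b-A[x]^+)$ has norm at most $2\eta/\mu$. The point $[x]^++([\rho]^+,[-\rho]^+)$ is feasible, and it is optimal together with $y=0$. The distance from $(x,y)$ to $\Z^*$ is therefore at most $(1+3/\mu)\eta\le\kappa\eta$.

It remains to bound the residual. The vector $\sqrt{2s}\,G^\top f$ has norm at most one, and it is orthogonal to $B\hat\xi$ by Proposition~\ref{prop:adversary}(iii). Hence
\[
\|b-B\hat\xi\|\ge2\mu\ip f{Ge}=2\mu\prod_k\ip{f_k}{G_ke_k},\qquad G_k=((1+s)I-U_k)^{-1}\ ,
\]
where the equality follows by forward substitution along the series connection. With $R_k=(I-U_k)^{-1}$, we have $G_k=R_k-sR_k(I+sR_k)^{-1}R_k$. Since $\|U_k\|\le1$, we have $\ip{R_kv}v\ge0$ for all $v$, so $\|(I+sR_k)^{-1}\|\le1$. By~\eqref{eq:channel},
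\[
\ip{f_k}{G_ke_k}=1-s\ip{\psi_k}{(I+sR_k)^{-1}\psi_k}\ge1-s\tau_k\ .
\]
The assumption $\kappa\Psi_\ell\ge8C_0$ gives $s\Pi\le4C_0\ell/(\kappa\Psi_\ell)\le\ell/2$. By Proposition~\ref{prop:adversary}(ii), $s\tau_k\le1/2$ for every $k$ and $s\sum_k\tau_k\le\ell/2$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, we conclude that
\[
\KKT(z)\ge2\mu\cdot4^{-\ell/2}=8\cdot2^{-\ell}/\kappa>2^{-\ell}/\kappa\ .\qedhere
\]
\end{proof}

\end{document}
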